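# Minimax rates for nonparametric regression with 2-mixing panels of time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ time series of length $T$ which share a Hölder regression function and are 2-mixing, with one polynomial size within series and another between series. The responses have $p>2$ moments and the design density is bounded above and below. The joint densities may satisfy an integrability condition, and the absolute cross moments one whose exponent is no larger. We determine, up to constant factors, the smallest worst-case probability that an estimator errs by more than $\epsilon$ somewhere on a given set. The result holds for all $N$ and $T$, all small $\epsilon$, and all mixing sizes except $1$ and $p/(p-2)$, where a factor $\log T$ remains. It is attained by one estimator, which uses the smoothness, moment and density constants but no information about the dependence.

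Under the signed cross-moment condition of Johannes and Subba Rao (2006) we obtain upper bounds which improve their main theorem. Away from the two exceptional sizes, we prove pointwise optimality under that condition for bounded responses. We also prove it for sufficiently smooth regression functions, when dependence between series decays at least as fast as dependence within series.

**Keywords and phrases** Minimax lower bounds, multivariate time series, nonparametric regression, panel data, 2-mixing.

## 1 Introduction

When a response is recorded over time at several locations, it is natural to pool the series in order to estimate a regression function which they have in common. Suppose we observe $\{(X_{t,i},Z_{t,i});\,t=1,\dots,T,\ i=1,\dots,N\}$, with values in $\mathbb R\times\mathbb R^\eta$, where

$$\mathbb E[X_{t,i}\mid Z_{t,i}=z]=\varphi(z).\tag{1.1}$$

Johannes and Subba Rao (2006), referred to below as JS, reduce the prediction of spatio-temporal processes to this model. They restrict only the dependence between pairs of observations. The mixing coefficient of a pair at lag $k$ is of order $k^{-\mathfrak r}$ within a series and $k^{-\mathfrak u}$ between series. Their main result, Theorem 3.1, bounds the pointwise error of a kernel estimator in three regimes of $\mathfrak r$, provided $\mathfrak u$ is large. It leaves open whether these rates can be improved, and how much can be gained by adding series.

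For independent data the optimal rates are due to Stone (1980, 1982), and they persist under sufficiently fast mixing (cf. Bosq (1998), Hansen (2008)). The work closest to ours, apart from JS, is Johannes and Subba Rao (2011), which gives upper bounds of the same type for single series and for panels. Lee and Robinson (2015) study kernel estimators for panels with cross-sectional dependence, and Graham, Niu, and Powell (2020) obtain minimax rates for dyadic arrays. Recent results for a single series include Deb and Mukherjee (2024), Bertin, Fermin, and Padrino (2026) and Lovas and Tukora (2026), under conditions which involve more than pairs of observations. We know of no lower bound for (1.1) in terms of the two sizes.

In Section 2 we state the assumptions. In Section 3 we define a truncated local polynomial estimator and give the main result, Theorem 3.1. It identifies the minimax probability of an error larger than $\epsilon$ as a sum of four terms, up to constants. The theorem uses an absolute cross-moment condition or none at all, and it loses a factor $\log T$ at two exceptional sizes. It places no lower bound on $\mathfrak u$, and so also covers the cases set aside in Remark 3.1(iii) of JS. We then treat the signed cross-moment condition used by JS, for which our bounds match only in part of the parameter range.

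In Section 4 we derive explicit rates and compare them with those of JS. In Section 5 we consider bounded responses with bounded joint densities. For smoothness $s$ and $\mathfrak r,\mathfrak u>1$, the pointwise minimax rate is then

$$(NT)^{-\frac{s}{2s+\eta}}+\min\Big\{N^{-\frac12},(NT)^{-\frac{s}{2s+2\eta/\mathfrak r}}\Big\}+T^{-\frac{s}{2s+\nu\eta}},\qquad \nu=\min\Big\{\frac2{\mathfrak u},\max\Big(1,\frac2{\mathfrak r}\Big)\Big\}.\tag{1.2}$$

The last term is the limit of what pooling can achieve.

Several of our tools are known.

- Truncating before applying a mixing inequality is classical (cf. Rio (2017), and Lovas and Tukora (2026), Lemma 2.2). Random signs are used to add up covariances in Rio (2017), Chapter 1.
- The bandwidth is selected by intersecting intervals, as in Lepski (1990), Goldenshluger and Nemirovski (1997) and Devroye, Lerasle, Lugosi, and Oliveira (2016).
- Mixing biased with balanced signs is a familiar way to obtain pairwise independence (for extremal laws of this kind see Benjamini, Gurel-Gurevich, and Peled (2012)).
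- Repeating observations is a standard device in lower bounds for dependent data (cf. Bresler, Jain, Nagaraj, Netrapalli, and Wu (2020)).

Our lower bound combines the last two ideas. It resamples a whole panel from one pairwise independent pool, in a way which controls the two mixing sizes and the joint densities separately.

The proofs are collected in the Appendix.

## 2 The model and observations

We write $a=(t,i)$, $a'=(\tau,i')$ and $n=NT$. We study $\varphi$ on $\Omega=[0,1)^\eta$, where (1.1) is assumed to hold, and use the maximum norm on $\mathbb R^\eta$. Let $p\in(2,\infty]$, $q=1-2/p$ and $p'=p/(p-1)$. Stationarity is not required.

**Assumption 2.1** (Marginal distributions).

(i) On $\Omega$ each $Z_a$ has a density $f_a\le\bar f$, and $n^{-1}\sum_af_a\ge\underline f$. Here $0<\underline f\le1\le\bar f$.

(ii) $\mathbb E[|X_a|^p\mid Z_a=z]f_a(z)\le\delta^p$ on $\Omega$. For $p=\infty$ this means $|X_a|\le\delta$ whenever $Z_a\in\Omega$.

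(iii) $|\varphi|\le\triangle$ on $\Omega$. For each $z\in\Omega$ there is a polynomial $Q_z$ of degree less than $s$ with $|\varphi(y)-Q_z(y)|\le\triangle|y-z|^s$ for all $y\in\Omega$. Here $s>0$.

**Assumption 2.2** (2-mixing). For some $\mathfrak r,\mathfrak u\in[0,\infty)$ and all $t\ne\tau$,

$$\sup_{E\in\sigma(X_a,Z_a),\,E'\in\sigma(X_{a'},Z_{a'})}|P(E\cap E')-P(E)P(E')|\le C_\alpha\begin{cases}|t-\tau|^{-\mathfrak r}&\text{if }i=i',\\|t-\tau|^{-\mathfrak u}&\text{otherwise.}\end{cases}$$

For $a\ne a'$ let $f_{a,a'}$ be the joint density of $(Z_a,Z_{a'})$. For a function $\phi$ put $g^\phi_a(z)=\mathbb E[\phi(X_a)\mid Z_a=z]f_a(z)$ and

$$G^\phi_{a,a'}(z,z')=\mathbb E[\phi(X_a)\phi(X_{a'})\mid Z_a=z,Z_{a'}=z']f_{a,a'}(z,z')-g^\phi_a(z)g^\phi_{a'}(z').$$

**Assumption 2.3** (Joint distributions). Let $1\le p_G\le p_F\le\infty$. For all $a\neq a'$, with norms taken on $\Omega^2$:

(i) $\|G^\phi_{a,a'}\|_{p_F}\le C_F$ for $\phi\equiv1$;

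(ii) $\|G^\phi_{a,a'}\|_{p_G}\le C_G$ for $\phi(x)=|x|$;

(ii′) $\|G^\phi_{a,a'}\|_{p_G}\le C_G$ for $\phi(x)=x$.

An exponent equal to 1 means that the condition is dropped. If $p_F=1$, joint densities need not exist.

Let $\mathcal P$ be the class of laws satisfying Assumptions 2.1, 2.2 and 2.3(i),(ii). Let $\mathcal P'$ be the class in which (ii′) replaces (ii). The constants $\triangle,\delta,C_\alpha,C_F,C_G$ are positive. Throughout, $c$, $C$ and the constants implied by $\asymp$ depend only on $\eta$ and the parameters in these assumptions.

**Remark 2.1.** Condition (ii′) is that of JS, while (ii) is an integrated version of a condition in Hansen (2008). JS also assume that $f_i$ and $\varphi f_i$ have smoothness $s_i$ and that $f_i$ is bounded away from zero. Suppose their constants are uniform in $i$, and rescale a small cube around the point of interest to $\Omega$. Their model then lies in $\mathcal P'$, with both exponents replaced by $\min(p_F,p_G)$, which is all that their theorem uses. Since $\varphi=(\varphi f_i)/f_i$, we may take $s$ to be the largest of the $s_i$. □

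## 3 Nonparametric regression with multivariate time series

### 3.1 The estimator

Let $\mathcal B=\{1,\frac12,\frac14,\dots\}$. For $b\in\mathcal B$, partition $\Omega$ into half-open cubes $W$ of side $b$ and lower corner $z_W$, and put

$$v=b^\eta,\qquad M=b^{-s/(p-1)}.$$

If $p=\infty$ then $M=1$, and every power of 1 is read as 1. Let $U(y)$ be the vector of the $\ell$ monomials of degree less than $s$, and let $U_W(z)=U((z-z_W)/b)\mathbb 1_W(z)$. For $A\in[1,\infty]$, let $[x]_A$ be the projection of $x$ onto $[-\delta A,\delta A]$. For $z\in W$ define

$$\hat R_W=\frac1{nv}\sum_aU_W(Z_a)U_W(Z_a)',\qquad \hat\varphi_{b,A}(z)=U_W(z)'\hat R_W^{-1}\frac1{nv}\sum_aU_W(Z_a)[X_a]_A,$$

with the value zero if $\hat R_W$ is singular.

Let $\mu_0$ be $\underline f$ times the smallest eigenvalue of $\int_\Omega UU'$, and set

$$C_0=\triangle+2\sqrt\ell\,\mu_0^{-1}\{1+\sqrt\ell(\bar f\triangle+\delta)\}.$$

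Let $I_b(z)$ be the closed interval with centre $\hat\varphi_{b,M}(z)$ and radius $C_0b^s$. Among the $b\in\mathcal B$ with $nb^\eta\ge1$, take the smallest for which $\bigcap_{b'\in\mathcal B,\,b'\ge b}I_{b'}(z)$ is nonempty. Our estimator $\hat\varphi(z)$ is the midpoint of this intersection. It does not use $\mathfrak r$, $\mathfrak u$, $p_F$ or $p_G$.

### 3.2 Sampling properties

Let $D\subseteq\Omega$ be nonempty and write $\|g\|_D=\sup_{z\in D}|g(z)|$. Probabilities involving this supremum are outer probabilities where necessary. Let $m$ be the number of cubes of side $b$ which meet $D$, and put

$$V=mv,\qquad w_F=(mv^2)^{1-1/p_F},\qquad w_G=(mv^2)^{1-1/p_G}.$$

For $x\in(0,1]$ let $x_*=\min(x,w_F,V)$, and define

$$\Gamma_A(x)=\min\{w_G,\ A^2x_*,\ V^{2/p}x_*^q\},\qquad S_A(\mathfrak r)=\sum_{k=1}^T\Gamma_A(k^{-\mathfrak r}).$$

We shall see that $\Gamma_A(x)$ bounds the covariance, summed over the cubes, of two responses which are truncated at level $A$ and have mixing coefficient $x$. Finally, let

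$$\Pi(b)=\frac1{Tb^{2s}v^2}\Big\{\frac VN+\frac{S_M(\mathfrak r)}N+S_M(\mathfrak r\vee\mathfrak u)+\max_{1\le A\le M}\min\big(VA^{2-p},S_A(\mathfrak u)\big)\Big\}.\tag{3.1}$$

**Theorem 3.1.** *There is an $\epsilon_0>0$, depending only on $\eta$ and the parameters of $\mathcal P$, such that the following holds for all $N,T\ge1$, all nonempty $D\subseteq\Omega$ and all $\epsilon\in(0,\epsilon_0]$. Let $b$ be the largest element of $\mathcal B$ with $b^s\le\epsilon$.*

*(i) We have*
$$\sup_{P\in\mathcal P}P(\|\hat\varphi-\varphi\|_D>\epsilon)\le C\,\Pi(b).$$

*(ii) If $\mathfrak r,\mathfrak u\notin\{1,1/q\}$, then every estimator $\tilde\varphi$ satisfies*
$$\sup_{P\in\mathcal P\cap\mathcal P'}P(\|\tilde\varphi-\varphi\|_D>\epsilon)\ge c\min\{1,\Pi(b)\}.$$
*For the excluded sizes this holds with $\Pi(b)/(1+\log T)$ in place of $\Pi(b)$. The supremum may be restricted to strictly stationary panels with covariates uniform on $\Omega$.*

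**Remark 3.1.** The first term of (3.1) is needed even if the observations are pairwise independent. The second is due to dependence within a series, and it is also divided by $N$. The third is due to shocks common to all series.

The fourth term matters only if $\mathfrak u<\mathfrak r$. It reflects the fact that an average of series cannot be more variable than the most variable of them. In particular, the braces never exceed $2\{V+S_M(\mathfrak r)\}$. Hence for bounded $N$ no condition on $\mathfrak u$ is needed. □

We now turn to the signed condition (ii′), which is not preserved by truncation. Define $\Gamma'_A$ and $S'_A$ in the same way as $\Gamma_A$ and $S_A$, with $w_G+VA^{2-p}$ in place of $w_G$.

**Proposition 3.2.** *Let $p<\infty$, $b\in\mathcal B$, $A\in[M,\infty]$ and $y\ge1$. Then*

$$\sup_{P\in\mathcal P'}P(\|\hat\varphi_{b,A}-\varphi\|_D>yC_0b^s)\le C\,\frac{y^{-2}+b^{2s}}{Tb^{2s}v^2}\Big\{\frac{V+S'_A(\mathfrak r)}N+S'_A(\mathfrak u)\Big\}.$$

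Following JS, we write $q_F=1-2/p_F$ and $q_G=1-2/p_G$.

**Corollary 3.3.** *Let $D$ be a single point, $p_G\ge2$ and $\mathfrak r,\mathfrak u\notin\{1,1/q\}$. Suppose that either*

*(a) $q_G\le qq_F$, which always holds if $p=\infty$; or*

*(b) $p<\infty$, $\mathfrak u\ge\mathfrak r$ and $s(p-2)/(p-1)\ge\eta q_G$.*

*Then, with $\epsilon$ and $b$ as in Theorem 3.1,*
$$\inf_{\tilde\varphi}\sup_{P\in\mathcal P'}P(\|\tilde\varphi-\varphi\|_D>\epsilon)\asymp\min\{1,\Pi(b)\}.$$

## 4 Rates of convergence

### 4.1 The minimax rates

Suppose $m\asymp b^{-\zeta}$, so that $\zeta=0$ for a point and $\zeta=\eta$ for $D=\Omega$. In this subsection constants may also depend on those in this relation. Let $p_F=p_G\ge2$, and put

$$d=\frac\eta s,\qquad d_0=\frac{\eta-\zeta}s,\qquad h=(d+d_0)\Big(1-\frac1{p_G}\Big),\qquad h_0=2+2d-h,$$

$$\lambda=\min\Big\{h+\frac2{p-1},\ d_0+\frac{h-d_0}q\Big\},\qquad \lambda_*=\max\Big\{h+\frac2{p-1},\ d_0+p'\Big\}.$$

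Let $\varrho(N,\mathfrak r)$ be the minimum of $N^{-1/h_0}$ and the entries in the relevant row below.

| Size | Further entries |
|---|---|
| $\mathfrak r>1/q$ | $(NT)^{-1/(h_0+\lambda/\mathfrak r)}$ |
| $1<\mathfrak r<1/q$ | $(NT^{q\mathfrak r})^{-1/(2+2d-2d_0/p)}$ and $(NT)^{-1/(2d+2p'-\lambda_*(1-1/\mathfrak r))}$ |
| $\mathfrak r<1$ | $(NT^{q\mathfrak r})^{-1/(2+2d-2d_0/p)}$ and $(NT^{\mathfrak r})^{-1/(2d+2p')}$ |

**Corollary 4.1.** *In this setting let $\mathfrak u\ge\mathfrak r$ and $\mathfrak r,\mathfrak u\notin\{1,1/q\}$, and put*

$$\epsilon_*=(NT)^{-1/(2+2d-d_0)}+\varrho(N,\mathfrak r)+\varrho(1,\mathfrak u).$$

*Along any sequence of $(N,T)$ with $\epsilon_*\to0$, we have $\|\hat\varphi-\varphi\|_D=O_p(\epsilon_*)$ uniformly over $\mathcal P$. No estimator has error $o_p(\epsilon_*)$ uniformly over $\mathcal P$.*

### 4.2 Rates under the assumptions of Johannes and Subba Rao

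Let $p<\infty$, $p_F=p_G>2$ and $\varpi=q_G$, and define

$$\kappa(\mathfrak r)=1-\varpi+\frac{q+\varpi}{q\mathfrak r}.$$

**Corollary 4.2.** *Let $z\in\Omega$ and $T\to\infty$, with $N$ arbitrary. The following bounds hold uniformly over $\mathcal P'$.*

*(i) If $\mathfrak r,\mathfrak u>1/q$, then for a suitable $b$,*
$$|\hat\varphi_{b,\infty}(z)-\varphi(z)|^2=O_p\Big((NT)^{-\frac{2s}{2s+\eta\max\{1,\kappa(\mathfrak r)\}}}+T^{-\frac{2s}{2s+\eta\kappa(\mathfrak u)}}\Big).$$

*(ii) If $0<\mathfrak r<1/q$ and $\mathfrak r\ne1$, then for every $\mathfrak u$,*
$$|\hat\varphi(z)-\varphi(z)|^2=O_p\Big(T^{-\frac{2\mathfrak r}{(1+\max\{1,\mathfrak r\})(d+p')}}\Big).$$

**Remark 4.1** (Comparison). We read Theorem 3.1 of JS as a statement about the squared error, in accordance with their Lemma A.2. In their cases (ii) and (iii) we retain the term $T^{-1}b^{-\eta}$ of their (A.20) and (A.21). Some such term is unavoidable, since $\Pi(b)\ge1/(Tb^{2s})$ for every $N$. JS assume $\mathfrak u>1/\varpi+1/q$, which is the same as $\kappa(\mathfrak u)<1$.

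(i) For $\mathfrak r>1/\varpi+1/q$ their rate is $T^{-2s/(2s+\eta)}$, which is also the rate their Corollary 3.2 obtains by letting $N$ grow. Corollary 4.2(i) is strictly faster whenever $N\to\infty$.

(ii) For $1/q<\mathfrak r<1/\varpi+1/q$ they have $1+\varpi+q-\varpi q\mathfrak r$ in place of $\kappa(\mathfrak r)$. This is the chord of the strictly convex function $\kappa$ over that interval, so our exponent is strictly better.

(iii) For $0<\mathfrak r<1/q$ and fixed $N$, the identity $(1+q)p'=2$ shows that their rate is that of Corollary 4.2(ii) with the larger number $1/q$ in place of $\max\{1,\mathfrak r\}$. For growing $N$, Proposition 3.2 with $A=\infty$ recovers their term $(NT^{q\mathfrak r})^{-1}b^{-(1+q)\eta}$. It replaces $T^{-1}b^{-\eta}$ by $(NT)^{-1}b^{-\eta}+T^{-1}b^{-\kappa(\mathfrak u)\eta}$. □

## 5 An example

Let $p=p_F=p_G=\infty$ and $\mathfrak r,\mathfrak u>1$, and let $D$ be a point. Then $M=1$, $\Gamma_1(x)=\min(x,v^2)$ and $S_1(\mathfrak r)\asymp v^2\min(T,v^{-2/\mathfrak r})$. The last two terms in the braces of (3.1) have a sum of order $\min\{S_1(\mathfrak u),\,v+S_1(\mathfrak r)\}$. Solving $\Pi(b)\asymp1$ gives (1.2). By Theorem 3.1 and Corollary 3.3, this is the minimax rate as $T\to\infty$ over both $\mathcal P$ and $\mathcal P'$.

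If $\mathfrak u\ge\mathfrak r\ge2$, the panel is worth $NT$ independent observations if and only if

$$N=O\big(T^{\eta(\mathfrak u-2)/(2s\mathfrak u+2\eta)}\big).$$

Further series do not improve the rate. It stays at that of $T$ independent observations in dimension $2\eta/\mathfrak u$. If instead $\mathfrak u\le2\le\mathfrak r$, the rate is $T^{-s/(2s+\eta)}$ for every $N$, so pooling neither helps nor harms.

For $D=\Omega$ and $\mathfrak u\ge\mathfrak r>1$, Corollary 4.1 gives the rate $(NT)^{-s/(2s+2\eta)}+T^{-s/(2s+\eta+\eta/\mathfrak u)}$. The first term is polynomially slower than the uniform rate for independent data.

## 6 Concluding remarks

Some questions remain open. We have not removed the factor $\log T$ at the sizes $1$ and $1/q$. For $\mathcal P'$ we do not claim optimality outside Corollary 3.3, and we have not asked whether $p_G>p_F$ can be exploited. Our estimator requires the constants in Assumption 2.1.

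JS derive their prediction estimators from (1.1), so our upper bounds apply to the corresponding regression problems. The lower bounds concern the full 2-mixing class. They make no claim about strongly mixing panels or about the spatio-temporal submodel.

## A Appendix: Proofs

### A.1 Two properties of $\Pi$

Let $S_A^\flat(\mathfrak r)=\max_{1\le k\le T}k\Gamma_A(k^{-\mathfrak r})$. Let $\Pi^\flat$ be (3.1) with $S^\flat$ in place of $S$.

**Lemma A.1.** *(i) $4^s\Pi(b)\le\Pi(b/2)\le C\,\Pi(b)$.*

*(ii) $S_A^\flat(\mathfrak r)\le S_A(\mathfrak r)\le(1+\log T)S_A^\flat(\mathfrak r)$. If $\mathfrak r\notin\{1,1/q\}$, then $S_A(\mathfrak r)\le CS^\flat_A(\mathfrak r)$.*

**Proof.** (i) Halving $b$ multiplies $m$ by a factor in $[1,2^\eta]$. It therefore multiplies each of $1/v^2$, $V/v^2$, $w_F/v^2$ and $w_G/v^2$ by a factor in $[1,4^\eta]$. Since $2/p+q=1$, the same is true of $\Gamma_A(x)/v^2$ for fixed $A$ and $x$. Moreover, $M$ is multiplied by $2^{s/(p-1)}$. The claim follows because $\Gamma_A\le\Gamma_{yA}\le y^2\Gamma_A$ for $y\ge1$, and $A^{2-p}$ is nonincreasing in $A$.

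(ii) The first inequality holds because $\Gamma_A$ is nondecreasing, and the second because $\Gamma_A(k^{-\mathfrak r})\le S_A^\flat(\mathfrak r)/k$. For the third, note that

$$k\Gamma_A(k^{-\mathfrak r})=\min\{\Gamma_A(1)k,\ V^{2/p}k^{1-q\mathfrak r},\ A^2k^{1-\mathfrak r}\}.\tag{A.1}$$

Each entry has the form $yk^e$ with $e\ne0$. Consider the $k\le T$ at which a given entry attains the minimum. Let $k_0$ be the largest of them if $e>0$, and the smallest if $e<0$. The sum of $yk^{e-1}$ over these $k$ is at most $Cyk_0^e\le CS_A^\flat(\mathfrak r)$. □

### A.2 Proofs of the upper bounds

Below, $W$ ranges over the $m$ cubes which meet $D$, and $\mathcal W$ is their union. The $h_W$ are arbitrary measurable functions with $|h_W|\le\mathbb 1_W$.

We use two inequalities from Hall and Heyde (1980), Theorem A.5 and Corollary A.2. If $\xi$ and $\xi'$ have mixing coefficient at most $\alpha$, then

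$$|\mathrm{cov}(\xi,\xi')|\le\min\{4\alpha\|\xi\|_\infty\|\xi'\|_\infty,\ 8\alpha^q\|\xi\|_p\|\xi'\|_p\}.\tag{A.2}$$

**Lemma A.2.** *Let $a\ne a'$. Put $x=(1\vee|t-\tau|)^{-\mathfrak r}$ if $i=i'$, and $x=(1\vee|t-\tau|)^{-\mathfrak u}$ otherwise. Let*
$$\mathcal C=\sum_W|\mathrm{cov}\{Y_ah_W(Z_a),Y_{a'}h_W(Z_{a'})\}|.$$

*(i) Under $\mathcal P$, if $Y_a=\phi(X_a)$ with $|\phi(\cdot)|\le\min(|\cdot|,\delta A)$ and $A\ge1$, then $\mathcal C\le C\Gamma_A(x)$.*

*(ii) Under $\mathcal P$ or $\mathcal P'$, if $Y_a\equiv1$, then $\mathcal C\le C\Gamma_1(x)$.*

*(iii) Under $\mathcal P'$ with $p<\infty$, if $Y_a=[X_a]_A$ and $A\in[1,\infty]$, then $\mathcal C\le C\Gamma'_A(x)$.*

**Proof.** Put $A=1$ in case (ii), and let $\Theta(x)=\min(A^2x,V^{2/p}x^q)$. By Assumption 2.1 and Hölder's inequality, in all three cases

$$|Y_a|\le CA,\qquad \|Y_a\mathbb 1_{\mathcal W}(Z_a)\|_p\le CV^{1/p},\qquad \mathbb E|Y_a|\mathbb 1_W(Z_a)\le Cv.$$

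Let $\sigma_W$ be the sign of the covariance indexed by $W$, and let $\varepsilon_W$ be independent fair signs. Then $\mathcal C$ is the average over $\varepsilon$ of

$$\mathrm{cov}\Big\{Y_a\sum_W\varepsilon_W\sigma_Wh_W(Z_a),\ Y_{a'}\sum_W\varepsilon_Wh_W(Z_{a'})\Big\}.$$

Both sums are bounded by the indicator of $\mathcal W$. Hence (A.2) gives $\mathcal C\le C\Theta(x)$.

The set $E=\bigcup_WW\times W$ has volume $mv^2\le w_F\wedge V$. By Assumptions 2.1(i) and 2.3(i), we have $P((Z_a,Z_{a'})\in E)\le C(w_F\wedge V)$. Furthermore,

$$\mathcal C\le\mathbb E|Y_aY_{a'}|\mathbb 1_E(Z_a,Z_{a'})+Cmv^2.\tag{A.3}$$

Hölder's inequality, and the fact that $\Theta(y)\ge y$ for $y\le V$, give $\mathcal C\le C\Theta(w_F\wedge V)$. Thus $\mathcal C\le C\Theta(x_*)$.

This proves (ii), because there $\Theta(x_*)=x_*\le w_F\le w_G$. It also proves (i) and (iii) when $p_G=1$, because $\Theta(x_*)\le V\le1=w_G$.

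Now let $p_G>1$. In case (i), Assumption 2.3(ii) bounds the right side of (A.3) by $C_Gw_G+Cmv^2\le Cw_G$, as required.

In case (iii), Assumption 2.3(ii′) bounds the untruncated version of $\mathcal C$ by $\int_E|G^\phi_{a,a'}|\le C_Gw_G$. The products of the means contribute at most $Cmv^2$, with or without truncation. Finally,

$$|X_aX_{a'}-[X_a]_A[X_{a'}]_A|\le X_a^2\mathbb 1\{|X_a|>\delta A\}+X_{a'}^2\mathbb 1\{|X_{a'}|>\delta A\},$$

and

$$\mathbb EX_a^2\mathbb 1\{|X_a|>\delta A,\ Z_a\in\mathcal W\}\le\delta^2VA^{2-p}.\tag{A.4}$$

Therefore $\mathcal C\le C(w_G+VA^{2-p})$, which proves (iii). □

For an array $Y=(Y_a)$ define

$$\mathcal V(Y)=\sup_{(h_W)}\sum_W\mathrm{var}\Big\{\frac1n\sum_aY_ah_W(Z_a)\Big\}.$$

Expanding the variances and using Lemma A.2(i) or (ii), with $A=1$ in the latter case, we obtain

$$T\,\mathcal V(Y)\le C\Big\{\frac{V+S_A(\mathfrak r)}N+S_A(\mathfrak u)\Big\}.\tag{A.5}$$

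In case (iii) the same holds with $S'_A$ in place of $S_A$. Alternatively, the variance of the average of the $N$ series means is at most the average of their variances. In cases (i) and (ii) this gives

$$T\,\mathcal V(Y)\le C\Big\{\max_a\mathbb EY_a^2\mathbb 1_{\mathcal W}(Z_a)+S_A(\mathfrak r)\Big\},\tag{A.6}$$

where the maximum is at most $CV$.

**Lemma A.3.** *Under $\mathcal P$, $\ \mathcal V(1)+\mathcal V([X]_M)\le Cb^{2s}v^2\,\Pi(b)$.*

**Proof.** If $\mathfrak u\ge\mathfrak r$, use (A.5). Now let $\mathfrak u<\mathfrak r$, so that $S_M(\mathfrak r\vee\mathfrak u)=S_M(\mathfrak r)$. Denote the last term in the braces of (3.1) by $\Xi$. For $Y\equiv1$, the better of (A.5) and (A.6) suffices, since $\min\{V,S_1(\mathfrak u)\}\le\Xi$.

For $Y=[X]_M$ there are three cases. If $S_M(\mathfrak u)\le VM^{2-p}$, then $S_M(\mathfrak u)\le\Xi$ and we use (A.5). If $S_1(\mathfrak u)\ge V$, then $V\le\Xi$ and we use (A.6).

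Otherwise, by continuity, there is an $A\in(1,M)$ with $S_A(\mathfrak u)=VA^{2-p}\le\Xi$. Write $[X]_M=[X]_A+([X]_M-[X]_A)$. Apply (A.5) at level $A$ to the first part. Apply (A.6) at level $M$, together with (A.4), to the second. The result follows because $\mathcal V^{1/2}$ satisfies the triangle inequality. □

**Lemma A.4.** *Under Assumption 2.1, for $A\in[M,\infty]$ and $y\ge1$,*

$$P(\|\hat\varphi_{b,A}-\varphi\|_D>yC_0b^s)\le C(1+y^{-2}b^{-2s})v^{-2}\{\mathcal V(1)+\mathcal V([X]_A)\}.$$

**Proof.** On each $W$ there is a polynomial $Q_W=U_W'\theta_W$ with $|\varphi-Q_W|\le\triangle b^s$, and hence $|Q_W|\le2\triangle$. Put

$$\xi_W=\frac1{nv}\sum_aU_W(Z_a)\{[X_a]_A-Q_W(Z_a)\}.$$

When $\hat R_W$ is invertible, $\hat\varphi_{b,A}-Q_W=U_W'\hat R_W^{-1}\xi_W$ on $W$.

We have $\mathbb E|X_a-[X_a]_A|\mathbb 1_W(Z_a)\le\delta vb^s$. Indeed, the left side is at most $\delta vA^{1-p}$ if $p<\infty$, and it is zero if $p=\infty$. Each coordinate of $\mathbb E\xi_W$ is therefore at most $(\bar f\triangle+\delta)b^s$ in modulus. Also, the smallest eigenvalue of $\mathbb E\hat R_W$ is at least $\mu_0$.

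Suppose that for all $W$, in Frobenius and Euclidean norm respectively,

$$\|\hat R_W-\mathbb E\hat R_W\|\le\mu_0/2,\qquad\|\xi_W-\mathbb E\xi_W\|\le yb^s.$$

Since $\|U_W\|\le\sqrt\ell$, the error is then at most $yC_0b^s$. By Chebyshev's inequality, the probability that one of these conditions fails is at most

$$4\mu_0^{-2}\sum_W\mathbb E\|\hat R_W-\mathbb E\hat R_W\|^2+y^{-2}b^{-2s}\sum_W\mathbb E\|\xi_W-\mathbb E\xi_W\|^2.$$

Each sum is at most $Cv^{-2}\{\mathcal V(1)+\mathcal V([X]_A)\}$. □

**Proof of Proposition 3.2.** Combine Lemma A.4 with (A.5), noting that $\Gamma_1\le\Gamma'_A$. □

**Proof of Theorem 3.1(i).** We first show that for every $b\in\mathcal B$,

$$P(\|\hat\varphi-\varphi\|_D>2C_0b^s)\le C\,\Pi(b).\tag{A.7}$$

If $nb^\eta<1$ this is trivial, because $\Pi(b)\ge1/(nv)>1$. Otherwise, consider the event that $\varphi(z)\in I_{b'}(z)$ for all $z\in D$ and all $b'\ge b$ in $\mathcal B$. On this event the intersection down to $b$ is nonempty. Hence $\hat\varphi(z)\in I_b(z)$, and the error is at most $2C_0b^s$.

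By Lemmas A.3, A.4 and A.1(i), the event fails with probability at most

$$C\sum_{b'\ge b}\Pi(b')\le C\,\Pi(b)\sum_{k\ge0}4^{-sk}.$$

This proves (A.7). For the $b$ of the theorem, apply (A.7) at $2^{-k}b$, where $k$ is fixed with $2C_02^{-ks}\le1$, and use Lemma A.1(i). □

### A.3 Proof of the lower bound

**Proposition A.5.** *There is a constant $c_0>0$ such that, for every $b\in\mathcal B$ and every estimator $\tilde\varphi$, some strictly stationary $P\in\mathcal P\cap\mathcal P'$ with uniform covariates satisfies*

$$P(\|\tilde\varphi-\varphi\|_D\ge c_0b^s)\ge c\min\{1,\Pi^\flat(b)\}.$$

**Proof.** The construction has three parameters: a level $A\in[1,M]$, a length $L\in\{1,\dots,T\}$ and a number $x\in(0,VA^{-p}]$. They are chosen in Step 6. Let $\rho_0\le1/2$ be a small constant, and put

$$\rho=\rho_0A^{-p},\qquad\beta=b^sA^{p-1}\le1,\qquad K=\lceil VA^{-p}/x\rceil\le2VA^{-p}/x.$$

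*Step 1: labels and observations.* Group the $m$ cubes by the parities of their integer coordinates. The largest group yields $J\ge2^{-\eta}m$ points $z_1,\dots,z_J\in D$ at mutual distance at least $b$.

Fix a smooth function $\psi$ with $0\le\psi\le1$, $\psi(0)=1$ and support in $(-\frac12,\frac12)^\eta$. The functions $\psi_j=\psi((\cdot-z_j)/b)$ have disjoint supports. Put $\Psi=\sum_j\psi_j$ and $v_j=\int_\Omega\psi_j$. Since $\Omega$ contains a cube of side $b/2$ with vertex $z_j$, we have $cv\le v_j\le v$.

A label is either $0$ or a pair $(j,\sigma)$, consisting of a cell $j\le J$ and a sign $\sigma=\pm1$. Define the label distribution $\pi_0$ by

$$\pi_0(j,\sigma)=\rho v_j/2,\qquad\pi_0(0)=1-\rho\sum_jv_j\ge1/2.$$

For $l=1,\dots,J$, let $\pi_l$ agree with $\pi_0$ except that $\pi_l(l,\sigma)=\rho v_l(1+\sigma\beta)/2$.

A label generates an observation as follows, where $e$ is uniform on $[-1,1]$ and independent of everything else.

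- Given $(j,\sigma)$, the covariate $Z$ has density $\psi_j/v_j$ on $\Omega$, and $X=\frac\delta2(\sigma A+e)$.
- Given $0$, the covariate $Z$ has density $(1-\rho\Psi)/\pi_0(0)\le2$ on $\Omega$, and $X=\frac\delta2e$.

Under each $\pi_l$, $l\ge0$, the covariate is uniform on $\Omega$. The conditional $L^p$ norm of $X$ given $Z$ is at most $\frac\delta2(\rho^{1/p}A+1)\le\delta$. The regression functions are

$$\varphi_0=0,\qquad\varphi_l=\tfrac\delta2A\rho\beta\psi_l=\tfrac\delta2\rho_0b^s\psi_l.$$

By Taylor's theorem they satisfy Assumption 2.1(iii) if $\rho_0$ is small. Put $c_0=\delta\rho_0/4$.

*Step 2: a pairwise independent pool.* Given an integer $n_*$, let

$$\gamma=\min\Big\{\frac12,\ \frac J{4\beta^2\rho vn_*}\Big\}.\tag{A.8}$$

We construct $n_*$ labels. Their cells, with $0$ counted as a cell, are drawn independently with the probabilities prescribed by $\pi_0$. Let $n_j$ be the number of labels in cell $j$, and let $E_j=\{n_j\le2\rho vn_*\}$. By Markov's inequality, $E_j$ has probability at least $1/2$.

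Independently of the cells, choose a mode. Each mode $(j,\sigma)$ has probability $\gamma/(2J)$, and mode $0$ has probability $1-\gamma$. The signs are then assigned as follows.

- In mode $(j,\sigma)$ all signs are independent. Those in cell $j$ have mean $\sigma\beta$ if $E_j$ occurs. All other signs are fair.
- In mode $0$ the cells are treated independently. If $E_j$ occurs and $n_j\ge2$, then cell $j$ is *balanced* with a probability $r_j$ specified below. In a balanced cell we choose a uniformly random maximal matching of the labels. Each matched pair receives opposite fair signs, independently of the other pairs. All remaining signs are independent and fair.

Two given labels in a balanced cell are matched with probability $1/n_j^*$, where $n_j^*=n_j-1$ for even $n_j$ and $n_j^*=n_j$ for odd $n_j$. We take

$$r_j=\frac{\gamma\beta^2n_j^*}{(1-\gamma)J}.$$

By (A.8), this is at most 1 on $E_j$.

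Given the cells, every sign has mean zero. Signs in different cells are uncorrelated, because in each mode they are independent and at least one of them is fair. Two signs in cell $j$ have correlation $\gamma\beta^2/J-(1-\gamma)r_j/n_j^*=0$ on $E_j$, and they are independent off $E_j$. Uncorrelated fair signs are independent. Hence the labels are pairwise independent with distribution $\pi_0$.

By keeping only the modes $(j,+1)$, we see that their joint law $\Lambda_0$ satisfies

$$\Lambda_0(\cdot)\ge\frac\gamma{2J}\sum_{j=1}^J\pi_j^{\otimes n_*}(\cdot\cap E_j),\qquad\text{where }\pi_j^{\otimes n_*}(E_j)\ge\frac12.\tag{A.9}$$

*Step 3: the panel.* Divide the time axis into periods of length $L$, and group these into epochs of $2\lceil T/L\rceil$ periods. Shift the whole partition by an amount which is uniform over the length of an epoch.

Each epoch has its own independent pool of $n_*=BK$ labels, divided into $B$ urns of size $K$. The pools have law $\Lambda_0$ under $P_0$, and law $\pi_l^{\otimes n_*}$ under $P_l$. Every index $a$ draws a label by one of the following schemes. The draws are independent of the labels and independent across periods.

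(I) Each series has its own urn in each period, and draws are with replacement. Here $B\le4NT/L$.

(II) All series share one urn in each period, and draws are with replacement. Here $B\le4T/L$.

(III) All series share one urn in each period, and $K\ge L$. Each series draws its $L$ labels in random order without replacement, independently of the other series. Here $B\le4T/L$.

Given the labels drawn, the observations are generated independently as in Step 1. The random shift makes each $P_l$, $l\ge0$, strictly stationary.

Let $\chi_{a,a'}$ be the probability that $a\ne a'$ draw the same member of a pool. Then $\chi_{a,a'}\le1/K$, and $\chi_{a,a'}=0$ if $|t-\tau|\ge L$. It also vanishes for different series in (I), and for the same series in (III). Distinct members of the pools are independent. Hence, under $P_l$, the labels of $a$ and $a'$ coincide with probability $\chi_{a,a'}$ and are otherwise independent, in both cases with distribution $\pi_l$.

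*Step 4: the dependence assumptions.* Let $\phi$ and $\phi'$ be functions of an observation, bounded by $\bar\phi$ on its range. For a label $\omega$, let $k_\omega(z)$ be the density of $Z$ given $\omega$, multiplied by $\mathbb E[\phi(X,z)\mid\omega]$. Define $k'_\omega$ from $\phi'$ in the same way. By Step 3, the analogue of $G^\phi_{a,a'}$ for the pair $\phi,\phi'$ is

$$G(z,z')=\chi_{a,a'}\,\mathrm{cov}_{\omega\sim\pi_l}\{k_\omega(z)-k_0(z),\ k'_\omega(z')-k'_0(z')\}.$$

The differences vanish for $\omega=0$, and they are at most $\bar\phi(\psi_j/v_j+2)$ in modulus for $\omega=(j,\sigma)$. Therefore

$$|G|\le\chi_{a,a'}\bar\phi^2\Big\{\rho\sum_jv_j\Big(\frac{\psi_j}{v_j}+2\Big)^{\otimes2}+\rho^2(\Psi+2Jv)^{\otimes2}\Big\},$$

where $g^{\otimes2}(z,z')=g(z)g(z')$.

Let $r\in[1,\infty]$. Since the supports are disjoint,

$$\Big\|\sum_j\psi_j^{\otimes2}/v_j\Big\|_r\le Cv^{-1}(mv^2)^{1/r}.$$

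Since $Jv\le V\le1$, every other term in the expansion of the braces has norm at most $C\rho V^{1/r}\le C\rho v^{-1}(mv^2)^{1/r}$. Using $\chi_{a,a'}\le xA^p/V$, we obtain

$$\|G\|_r\le\frac{C\rho_0\bar\phi^2x}{(mv^2)^{1-1/r}}.\tag{A.10}$$

We apply (A.10) three times. Taking indicators and $r=1$ bounds the mixing coefficient by $C\rho_0x$. Taking $\phi=\phi'=1$ and $r=p_F$ gives the bound $C\rho_0x/w_F$. Taking $X$ or $|X|$, with $\bar\phi=\delta A$ and $r=p_G$, gives the bound $C\rho_0A^2x/w_G$.

Consequently, for a sufficiently small constant $\rho_0$, all the $P_l$ belong to $\mathcal P\cap\mathcal P'$ provided

$$x\le w_F,\qquad A^2x\le w_G,\qquad x\le L^{-\mathfrak s}.\tag{A.11}$$

Here $\mathfrak s=\mathfrak r$ in (I), $\mathfrak s=\mathfrak r\vee\mathfrak u$ in (II), and $\mathfrak s=\mathfrak u$ in (III). In scheme (I) with $L=1$ the observations are pairwise independent, and (A.11) is not needed.

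*Step 5: the probability of error.* Let $E'_j$ be the event that $\{1,\dots,T\}$ lies in a single epoch and that $E_j$ occurs in the pool of that epoch. An epoch has length at least $2T$, so $P_j(E_j')\ge1/4$.

Put $\mathcal F=\{\max_j|\tilde\varphi(z_j)|\ge c_0b^s\}$. The shift, the draws and the generation of observations are the same under all the $P_l$. Hence (A.9) gives

$$P_0(\mathcal F)\ge\frac\gamma{2J}\sum_jP_j(\mathcal F\cap E'_j).$$

Under $P_0$ the error is at least $c_0b^s$ on $\mathcal F$. Under $P_j$ it is at least $c_0b^s$ on the complement of $\mathcal F$, because $\varphi_j(z_j)=2c_0b^s$.

If $P_j(\mathcal F^c)\le1/8$ for all $j$, then $P_0(\mathcal F)\ge\gamma/16$. Otherwise some $P_j$ has error probability above $1/8$. In either case, one of the laws has error probability at least $\gamma/16$. Substituting $\beta^2\rho=\rho_0b^{2s}A^{p-2}$, $J\ge2^{-\eta}V/v$ and $n_*\le2BVA^{-p}/x$ in (A.8), we find

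$$\frac\gamma{16}\ge c\min\Big\{1,\frac{A^2x}{Bb^{2s}v^2}\Big\}.\tag{A.12}$$

*Step 6: the parameters.* It suffices to obtain each of the four terms of $\Pi^\flat$ from (A.12). For the first, use scheme (I) with $L=A=1$ and $x=V$.

For the second and third, use (I) and (II) respectively. Let $L$ attain $S^\flat_M(\mathfrak s)$, and put

$$y=\min(L^{-\mathfrak s},w_F,V),\qquad A=\min\{M,(V/y)^{1/p}\},\qquad x=\Gamma_M(L^{-\mathfrak s})/A^2.$$

Then $A^2y=\min(M^2y,V^{2/p}y^q)$, so that $x\le y\le VA^{-p}$ and (A.11) holds. Moreover $LA^2x=S_M^\flat(\mathfrak s)$, as required.

For the fourth, use (III). Fix $A_1\in[1,M]$, let $L$ attain $S^\flat_{A_1}(\mathfrak u)$, and put

$$y=\min(L^{-\mathfrak u},w_F,V),\qquad A=\min\{A_1,(V/y)^{1/p}\},\qquad x=A^{-2}\min\{\Gamma_{A_1}(L^{-\mathfrak u}),\,VA_1^{2-p}/L\}.$$

Again $x\le y$ and (A.11) holds. Since $A\le A_1$, we have $Lx\le VA^{-p}$, and therefore $K\ge L$. Finally $LA^2x=\min\{S^\flat_{A_1}(\mathfrak u),VA_1^{2-p}\}$. Maximising over $A_1$ completes the proof. □

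**Proof of Theorem 3.1(ii).** Fix $k\ge0$ with $c_02^{ks}\ge2^s$, and take $\epsilon_0$ so small that $2^kb\le1$. Apply Proposition A.5 at $2^kb$, where the threshold is at least $(2b)^s>\epsilon$. Lemma A.1(ii) replaces $\Pi^\flat$ by $\Pi$, and Lemma A.1(i) replaces $2^kb$ by $b$. □

### A.4 Proofs of the corollaries

**Proof of Corollary 3.3.** The lower bound is Theorem 3.1(ii). For a point we have $V=v$, $w_F=v^{1+q_F}$ and $w_G=v^{1+q_G}$.

In case (a), $V^{2/p}x_*^q\le v^{1+qq_F}\le w_G$. Hence $\Pi$ is unchanged if we set $p_G=1$. The class $\mathcal P$ with $p_G=1$ contains $\mathcal P'$, so Theorem 3.1(i) applies.

In case (b), $VM^{2-p}\le w_G$ for every $b$, and so $\Gamma'_M\le2\Gamma_M$. Apply Proposition 3.2 with $A=M$ and $y=1$, at a fixed dyadic fraction of $b$, and use Lemma A.1(i). □

**Proof of Corollary 4.1.** Write $\epsilon=b^s$. Then

$$v=\epsilon^d,\qquad V\asymp\epsilon^{d_0},\qquad\Gamma_M(1)\asymp w_G\asymp\epsilon^h,\qquad M^2=\epsilon^{-2/(p-1)}.$$

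By Lemma A.1(ii), $S_M(\mathfrak r)$ has the order of the maximum of (A.1), with $A=M$, over $k\le T$.

If $\mathfrak r>1/q$, only the first entry of (A.1) increases in $k$. The peak is at $k\asymp\epsilon^{-\lambda/\mathfrak r}$, so that

$$S_M(\mathfrak r)\asymp\epsilon^h\min(T,\epsilon^{-\lambda/\mathfrak r}).$$

If $1<\mathfrak r<1/q$, only the last entry decreases. The peak is at $k\asymp\epsilon^{-\lambda_*/\mathfrak r}$, so that

$$S_M(\mathfrak r)\asymp\min\{\epsilon^hT,\ V^{2/p}T^{1-q\mathfrak r},\ M^2\epsilon^{\lambda_*(1-1/\mathfrak r)}\}.$$

If $\mathfrak r<1$, all three entries increase and the maximum is at $k=T$.

In each case, $S_M(\mathfrak r)/(NT\epsilon^{2+2d})$ is, up to constants, a minimum of decreasing powers of $\epsilon$. It is of order one at $\epsilon=\varrho(N,\mathfrak r)$. In the same way, the third term of $\Pi$ is of order one at $\varrho(1,\mathfrak u)$, and the first at $(NT)^{-1/(2+2d-d_0)}$. The fourth term is at most the third, since $\mathfrak u\ge\mathfrak r$. Thus $\Pi(b)\asymp1$ when $b^s\asymp\epsilon_*$. The claims follow from Theorem 3.1 and Lemma A.1(i). □

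**Proof of Corollary 4.2.** (i) We have $\Gamma'_\infty(x)\le\min(v^{1+\varpi},v^{1-q}x^q)$. Splitting the sum at $k=v^{-(q+\varpi)/(q\mathfrak r)}$ gives $S'_\infty(\mathfrak r)\le Cv^{2-\kappa(\mathfrak r)}$, and likewise for $\mathfrak u$. Choose $b$ with $b^{2s}$ of the order of the stated rate. Proposition 3.2 then bounds the probability of an error above $yC_0b^s$ by $C(y^{-2}+b^{2s})$, and $b\to0$.

(ii) Apply Theorem 3.1(i) with $p_F=p_G=1$, a class which contains $\mathcal P'$. By Remark 3.1,

$$\Pi(b)\le\frac{2\{v+S_M(\mathfrak r)\}}{Tb^{2s}v^2}.$$

For $\mathfrak r<1$ we have $S_M(\mathfrak r)\le CM^2T^{1-\mathfrak r}$. For $1<\mathfrak r<1/q$, splitting the sum where $k^{-\mathfrak r}=vM^{-p}$ gives $S_M(\mathfrak r)\le CM^2(vM^{-p})^{1-1/\mathfrak r}$. With $\epsilon=b^s$, it follows that

$$\Pi(b)\le CT^{-1}\epsilon^{-2-d}+C\begin{cases}T^{-\mathfrak r}\epsilon^{-2(d+p')}&\text{if }\mathfrak r<1,\\T^{-1}\epsilon^{-(1+1/\mathfrak r)(d+p')}&\text{if }1<\mathfrak r<1/q.\end{cases}$$

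When $\epsilon^2$ is of the order of the stated rate, the second term is bounded. So is the first, because $(1+q)(d+p')>2+d$. Lemma A.1(i) now gives the claim. □
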